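# Identifying NID Topic Models When the Lévy Measure Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn a Normalized Infinitely Divisible (NID) topic model from three words per document, provided its Lévy measure is given. We ask how many words are needed when it is not. Three words determine the topics up to a dilation about their mean. Whether longer documents determine the dilation depends on the differential equations satisfied by the Laplace exponent.

Against all competing NID models, Latent Dirichlet Allocation needs exactly four words, and the stable and inverse Gaussian models need at most eight. Some finite length suffices whenever the derivative of the exponent solves a linear differential equation with polynomial coefficients, or a first order algebraic one. These results assume at least as many topics as words used.

In contrast, if the Lévy measure has a density and the exponent solves no algebraic differential equation, then no bounded length identifies the topics, however large the corpus. By Hölder's theorem on the Gamma function, this happens for the Lévy density $1/(e^x-1)$.

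## 1 Introduction

A topic model describes each document as a random mixture of a few word distributions. In Latent Dirichlet Allocation (LDA) [5], the mixing proportions are independent Gamma variables divided by their sum. Arabshahi and Anandkumar [3] replaced these by infinitely divisible variables whose Lévy measures are multiples of a common one. They showed that the spectral algorithm for LDA [1] extends to this class, using moments of order at most three.

Their guarantee takes the Lévy measure as input, through three weights used to center the moments. Their experiments instead fit the weights to the corpus, so as to avoid choosing a parametric family. This raises a question that the guarantee does not cover. If the Lévy measure is unknown, do documents of bounded length still determine the topics?

Related results fix the prior or keep it in a parametric family. Wang [18] treats a known prior, and Do et al. [7] treat Dirichlet priors of known concentration. Nguyen and Ho [14] show that $2k$ words identify LDA with $k$ distinct topics and unknown concentration, by studying the boundary of a moment space. Yurochkin et al. [19] recover the topics of a symmetric Dirichlet model along rays from the mean, and then estimate a common extension factor. More general priors have been handled by restricting the topics [4, 9] or by letting the documents grow [15]. In our question the length is bounded, the topics are only assumed linearly independent, and the unknown prior ranges over an infinite dimensional class.

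In this work we show that the ambiguity reduces to one number, which plays the role of the extension factor in [19]. Three words never determine it when the Lévy measure has a density. Finitely many words determine it for all the priors named in [3] and for many others. No bounded length determines it for certain arbitrarily small perturbations of those priors.

The reason is that the observable moments are integrals of polynomials in the derivatives of the Laplace exponent. If the exponent solves an algebraic differential equation, the square of that equation gives a vanishing moment, which constrains every competing model. If it solves none, the moments can be moved freely. Forcing by squares and non-forcing by variation are both familiar from the theory of finitely forcible graphons [12]. Our results also characterize the Dirichlet and generalized Gamma processes by samples of size four and eight. Earlier characterizations among normalized random measures use conjugacy [10] or the Gibbs form of the partition law [6, 11].

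Section 2 sets up the model, and Section 3 describes its moments. Section 4 states the results, Section 5 applies them to specific priors, and Section 6 concludes. The proofs are in the Appendix.

## 2 Latent NID Topic Models with Unknown Lévy Measure

An *exponent* is a function
$$\Psi(u)=\tau u+\int_0^\infty(1-e^{-ux})\,\nu(dx),$$
where $\tau\ge0$, $\nu\neq0$, $\int\min(1,x)\,\nu(dx)<\infty$ and $\Psi(\infty)=\infty$. The last condition makes the variables below strictly positive.

A *model* is a triple $(A,\alpha,\Psi)$. The columns $a_1,\dots,a_k$ of $A\in\mathbb R^{d\times k}$ are linearly independent probability vectors, with $k\ge2$. The $\alpha_i$ are positive and sum to one, since their total can be absorbed into $\Psi$. A document of length $L$ is generated as follows.

1. Draw independent $z_1,\dots,z_k$ with $\mathbb Ee^{-uz_i}=e^{-\alpha_i\Psi(u)}$.
2. Set $h=z/Z$, where $Z=\sum_iz_i$.
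3. Draw $L$ words independently from $Ah$.

The law of a document carries the same information as the moments of $Ah$ up to order $L$. Write $\bar a=A\alpha$ for the mean. Replacing $\Psi(u)$ by $\Psi(cu)$ does not change the law of $h$, and we call this *rescaling*. All of $k$, $A$, $\alpha$ and $\Psi$ are unknown.

## 3 Properties of NID Moments

### 3.1 Partition Probabilities

For $n\ge1$ and $u>0$, define
$$\kappa_n=(-1)^{n-1}\Psi^{(n)},\qquad K_n(u)=u^n\kappa_n(u),\qquad \mu_\Psi(du)=e^{-\Psi(u)}\frac{du}{u}.$$
Since $x^n/n!\le e^x-1$, we have
$$0<K_n\le n!\,\Psi.\tag{1}$$
The measure $K_1\mu_\Psi$ is a probability measure, under which $\Psi(u)$ is standard exponential.

Let $\mathcal R=\mathbb R[t_1,t_2,\dots]$, and give $t_n$ weight $n$. The weight of a polynomial is the largest weight of its monomials. Write $K=(K_1,K_2,\dots)$. For $F\in\mathcal R$ without constant term, and a partition $\lambda$ of $n=|\lambda|$, set
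$$M_\Psi(F)=\int F(K)\,d\mu_\Psi,\qquad p_\Psi(\lambda)=\frac{M_\Psi(t_{\lambda_1}t_{\lambda_2}\cdots)}{(n-1)!},\qquad p_\Psi(\emptyset)=1.$$
These are the partition probabilities of the normalized random measure [16]. The next lemma restates the known moment formula [13].

**Lemma 1.** *Let $m_j(y)=\sum_i\alpha_iy_i^j$. Then*
$$\mathbb E\langle y,h\rangle^n=\sum_{\pi}p_\Psi(\pi)\prod_{B\in\pi}m_{|B|}(y),\tag{2}$$
*where $\pi$ runs over the set partitions of $[n]$, and $p_\Psi(\pi)$ is evaluated at the block sizes.*

Using $\sum_i h_i=1$ in (2) gives the usual identities
$$p(1,1)=1-p(2),\qquad p(1,1,1)=1-3p(2)+2p(3).\tag{3}$$

### 3.2 Dilations

Let $\Lambda_L$ be the set of nonempty partitions of size at most $L$ with no part equal to 1. For $s>0$, call an exponent $\Phi$ an *$(s,L)$-match* of $\Psi$ if
$$p_\Phi(\lambda)=s^{|\lambda|}p_\Psi(\lambda)\quad\text{for all }\lambda\in\Lambda_L.$$
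Let $\mathcal S_L(\Psi)$ be the set of $s$ for which a match exists. These sets decrease with $L$ and contain 1. Define
$$L^*(\Psi)=\inf\{L\ge3:\mathcal S_L(\Psi)=\{1\}\},\qquad \inf\emptyset=\infty.$$

**Lemma 2.** *Let $\Phi$ be an $(s,L)$-match of $\Psi$, and put $\epsilon=1/s-1$. If $\lambda$ has no part equal to 1 and $n=|\lambda|+m\le L$, then*
$$s^{-n}p_\Phi(\lambda,1^m)=\sum_{l=0}^m\binom ml\epsilon^l\,p_\Psi(\lambda,1^{m-l}).\tag{4}$$

### 3.3 Relations

A *relation* of $\Psi$ is a polynomial $Q\in\mathcal R$ with $Q(K(u))=0$ for all $u>0$. A nonzero relation is an algebraic differential equation for $\Psi$. Conversely, if $\Psi$ solves such an equation, then $\mathbb R(u,\Psi,\Psi',\dots)$ has finite transcendence degree, so a nonzero relation exists. A function that solves no such equation is called *hypertranscendental*.

We call $\Psi$ *pinned* if one of its relations fails for some exponent of the form
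$$\Psi(u+b)-\Psi(b)+cu,\qquad b,c\ge0.$$
In other words, some relation detects an exponential tilt or an added drift.

## 4 Learning NID Topic Models without the Lévy Measure

We first describe what documents of length $L$ reveal.

**Theorem 1 (The Identified Set).** *Let $(A,\alpha,\Psi)$ be a model, and let $A_s$ have columns $\bar a+(a_i-\bar a)/s$.*

*(a) Suppose $\Phi$ is an $(s,L)$-match of $\Psi$ and $A_s$ is nonnegative, which is automatic for $s\ge1$. Then $(A_s,\alpha,\Phi)$ is a model with the same law on documents of length $L$.*

*(b) If $3\le L\le k$, every model with that law is of this form, up to the order of the topics.*

Thus $L^*(\Psi)$ words identify $k$, $A$ and $\alpha$ whenever $k\ge L^*(\Psi)$. Our lower bounds use the following condition, which holds for every Lévy measure with a density.

**Assumption 1.** *The support of $\nu$ has an accumulation point in $(0,\infty)$.*

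**Theorem 2 (Non-identifiability).** *Let Assumption 1 hold and let $L\ge3$. If $L=3$, or if $\Psi$ has no nonzero relation of weight at most $L$, then $\mathcal S_L(\Psi)$ contains a neighborhood of 1.*

*In particular, if $\Psi$ is hypertranscendental, then for every $A$, $\alpha$ and $L$ there is a continuum of models with different topics and the same law on documents of length $L$.*

**Remark 1: fitting the centering weights.** Each of the competing models for $L=3$ has its own centering weights. These give an exact rank $k$ decomposition of the same population moments. So the quality of the third order fit cannot select the weights or the topics, even for data generated by LDA.

**Theorem 3 (The Classical Priors).**

*(a) If $\Psi(u)=\theta\log(1+u)$ with $\theta>0$, then $L^*(\Psi)=4$.*

*(b) If $\Psi(u)=c\{(u+b)^\sigma-b^\sigma\}$ with $c>0$, $b\ge0$ and $0<\sigma<1$, then $4\le L^*(\Psi)\le8$.*

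*At lengths 4 and 8 respectively, every match of $\Psi$ is a rescaling of $\Psi$.*

Part (a) is LDA. Part (b) contains the stable, tempered stable and inverse Gaussian models. No parametric restriction is placed on the competing exponent.

**Theorem 4 (Identifiability from Bounded Documents).**

*(a) For every exponent $\Psi$, $\ \sup_{s\in\mathcal S_L(\Psi)}|s-1|\to0$ as $L\to\infty$.*

*(b) If $\Psi$ is pinned, then $L^*(\Psi)<\infty$.*

**Corollary 1.** *The exponent $\Psi$ is pinned, and hence $L^*(\Psi)<\infty$, in each of the following cases.*

*(i) $\Psi'$ solves a nontrivial linear differential equation with polynomial coefficients and polynomial right-hand side.*

*(ii) $P(u,\Psi',\Psi'')=0$ for some nonzero polynomial $P$.*

The following procedure is stated for exact moments.

**Algorithm 1: Parameter learning with unknown Lévy measure**

*Input:* the law of documents of length $L$, where $3\le L\le k$.

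1. Form $C_n=\mathbb E(Ah-\bar a)^{\otimes n}$ for $n=2,3$, and set $k=1+\operatorname{rank}C_2$. Choose $W\in\mathbb R^{d\times(k-1)}$ with $W^\top C_2W=I$, and let $T=C_3(W,W,W)$.
2. Define $\gamma>0$ by $(k-1)(k-2)\gamma^2=\|T\|_F^2-\|\sum_jT(e_j,e_j,\cdot)\|^2$.
3. Compute the orthogonal decomposition [2] of $\xi_0^3+3\xi_0\|\xi\|^2+\gamma^{-1}T(\xi,\xi,\xi)$. It yields $\alpha$ and the vectors $b_i=\sqrt{p_\Psi(2)}\,(a_i-\bar a)$.
4. For trial topics $\bar a+b_i/r$, with $r>0$, solve the linear equations (2) for the implied values $p(\lambda)$, $|\lambda|\le L$.
5. Keep $r$ if these values are nonnegative and the matrix $\big[(|\lambda|+|\lambda'|-1)!\,p(\lambda,\lambda')\big]$, indexed by nonempty partitions of size at most $L/2$, is positive semidefinite.

**Remark 2: correctness.** The true $r$ is always kept, because its matrix is a Gram matrix in $L^2(\mu_\Psi)$. The proof of Theorem 3 excludes $s\ne1$ using only the inequalities in Step 5. For those priors and lengths, the algorithm therefore returns exactly the true topics.

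**Overview of the proofs.** For Theorem 1, the second and third moments define a multiplication whose failure to be associative fixes its scale. For Theorem 2 we vary $\nu$. If the partition probabilities cannot move in every direction, an Euler–Lagrange equation holds, and this equation is a relation. For Theorem 3 we show that any $s\ne1$ makes a nonnegative integral negative. For Theorem 4 we take matches at ever larger lengths and linearize a relation along them. The limit is contradictory unless $\Psi$ is a Gamma exponent, which Theorem 3 covers.

## 5 Examples

Write $\psi=\Gamma'/\Gamma$.

| Prior | Exponent or Lévy density | $L^*$ |
|---|---|---|
| Gamma (LDA) | density $\theta e^{-x}/x$ | $4$ |
| Stable, tempered stable, inverse Gaussian | $c\{(u+b)^\sigma-b^\sigma\}$ | between $4$ and $8$ |
| Generalized inverse Gaussian | $\Psi'$ solves a Riccati equation | finite |
| Positive Linnik | $\theta\log(1+u^\sigma)$ | finite |
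| Beta process | density $\theta x^{-1}(1-x)^{c-1}$ on $(0,1)$ | finite |
| Digamma | density $1/(e^x-1)$ | $\infty$ |

The generalized inverse Gaussian and Linnik rows follow from Corollary 1(ii). In the first, the Laplace transform solves a second order linear equation with polynomial coefficients. In the second, $uK_1'=\sigma K_1-K_1^2/\theta$. For the Beta process, $\Psi'$ is a confluent hypergeometric function, so Corollary 1(i) applies.

The last row has exponent $\Psi_\infty(u)=\psi(1+u)-\psi(1)$. Hölder [8] proved that $\Gamma$ solves no algebraic differential equation. The same then holds for $\psi$, and Theorem 2 applies.

**Small perturbations.** Solutions of algebraic differential equations form a vector space. Hence $\theta\log(1+u)+\eta\Psi_\infty(u)$ is hypertranscendental for every $\eta>0$. The required length jumps from $4$ at $\eta=0$ to infinity at every $\eta>0$.

**No uniform bound.** The rational exponents
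$$\Psi_m(u)=\frac um+\sum_{j=1}^m\Big(\frac1j-\frac1{j+u}\Big)$$
have finite $L^*$, and they converge to $\Psi_\infty$ with all derivatives. If infinitely many had a nonzero relation of weight at most $L$, normalizing the coefficients and taking a limit would give one for $\Psi_\infty$. So $L^*(\Psi_m)\to\infty$ by Theorem 2.

## 6 Conclusion

When the Lévy measure is unknown, third moments leave the size of the topic simplex undetermined. Under Assumption 1, a finite $L^*$ requires an algebraic differential equation for the exponent. One relation that detects a tilt or a drift is sufficient.

We do not settle the remaining case, in which relations exist but all of them survive tilts and drifts. We also leave open the exact length in Theorem 3(b), the positive results for $k<L^*$, and finite sample rates.

## Appendix

### Proof of Lemmas 1 and 2

We have
$$\mathbb E\langle y,h\rangle^n=\frac1{(n-1)!}\int_0^\infty u^{n-1}\,\mathbb E\big[\langle y,z\rangle^ne^{-uZ}\big]\,du.$$
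Under the law tilted by $e^{-uZ+\Psi(u)}$, the $j$th cumulant of $\langle y,z\rangle$ is $\kappa_j(u)m_j(y)$. The moment–cumulant formula gives (2). Taking $y=\mathbf 1$ shows that all the integrals are finite.

The Jacobian of $(m_1,\dots,m_k)$ is a nonzero multiple of the Vandermonde determinant. So these functions are algebraically independent on $\mathbb R^k$. For the same reason, $m_2,\dots,m_k$ are algebraically independent on $H=\{y:m_1(y)=0\}$.

Let $h'$ be generated from $(\alpha,\Phi)$, where $\Phi$ is an $(s,L)$-match. For $y\in H$, partitions with a singleton drop out of (2). Hence
$$h'\text{ and }sh+(1-s)\alpha\text{ have the same moments up to order }L.\tag{5}$$
Choose any $k\ge L$ and expand $\mathbb E\big(s\langle y,h\rangle+(1-s)m_1(y)\big)^n$ by (2). Its terms are indexed by set partitions with $l$ marked singletons, and they carry the factor $s^{n-l}(1-s)^l$. Comparing coefficients gives (4). ∎

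**An operator form.** Write $\partial_n=\partial/\partial t_n$ and $\partial=\partial_1$, and define
$$N=\sum_n nt_n\partial_n,\qquad D=\sum_n(nt_n-t_{n+1})\partial_n,\qquad G=N\partial,\qquad\vartheta=u\frac d{du}.$$
Then $\vartheta F(K)=(DF)(K)$ and $G^l=N(N+1)\cdots(N+l-1)\partial^l$.

Let $\mathfrak n$ be the ideal generated by $t_2,t_3,\dots$, which is stable under $N$, $D$ and $\partial$. For an $(s,L)$-match $\Phi$, put $X_n=s^{-n}K^\Phi_n$. Applying (4) to monomials gives
$$\int F(X)\,d\mu_\Phi=\sum_{l\ge0}\frac{\epsilon^l}{l!}M_\Psi(G^lF)\quad\text{for }F\in\mathfrak n\text{ of weight at most }L.\tag{6}$$
The sum is finite. Since $\vartheta X_n=nX_n-sX_{n+1}$, we also have
$$\vartheta F(X)=s\,(DF)(X)+(1-s)(NF)(X).\tag{7}$$

The relations of $\Psi$ form an ideal $I$. It is stable under $D$, and it is prime because the $K_n$ are analytic. By (1), its elements have no constant term. Moreover,
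$$\Psi\text{ is not pinned}\iff NI\subset I\ \text{ and }\ \partial I\subset I.\tag{8}$$
Indeed, a tilt replaces $K_n(u)$ by $(u/(u+b))^nK_n(u+b)$, and a drift adds $cu$ to $K_1$. An ideal stable under $N$ and $\partial$ is stable under $t_n\mapsto r^nt_n$ and under shifts of $t_1$. This gives one direction. For the other, differentiating at $b=0$ and at $c=0$ shows that $(D-N)I\subset I$ and $\partial I\subset I$.

### Proof of Theorem 1

We have $A_s=A\big(s^{-1}\mathrm{Id}+(1-s^{-1})\alpha\mathbf 1^\top\big)$, and the second factor is invertible. Also $A_s(sh+(1-s)\alpha)=Ah$. Part (a) now follows from (5).

For (b), let $(A',\alpha',\Phi)$ have the same law, and use primes for its associated objects. The map $Yx=(\langle x,a_i-\bar a\rangle)_i$ sends $\mathbb R^d$ onto $H$. By (2),
$$C_2(x,x)=p_\Psi(2)\,m_2(Yx),\qquad C_3(x,x,x)=p_\Psi(3)\,m_3(Yx).$$
Hence $k'=k$. Give $H$ the inner product $\langle x,y\rangle_\alpha=\sum_i\alpha_ix_iy_i$, and put $s^2=p_\Phi(2)/p_\Psi(2)$. Then $Y'=s^{-1}UY$ for an isometry $U:H\to H'$, and $m_3'(Uy)=g\,m_3(y)$ for some $g>0$.

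Using coordinatewise products, define $x*y=xy-\langle x,y\rangle_\alpha\mathbf 1$ on $H$. The form $\langle x*y,z\rangle_\alpha$ is the polarization of $m_3$, so $Ux*'Uy=g\,U(x*y)$. Direct expansion gives
$$(x*y)*z-x*(y*z)=\langle y,z\rangle_\alpha\,x-\langle x,y\rangle_\alpha\,z.\tag{9}$$
The right side is not identically zero, since $\dim H\ge2$. Comparing (9) in $H$ and $H'$ gives $g^2=1$, so $g=1$.

Extend $U$ by $U\mathbf 1=\mathbf 1$. It is then an algebra automorphism of $\mathbb R^k$, hence a permutation, and $m_1'\circ U=m_1$. After relabeling, $\alpha'=\alpha$ and $A'=A_s$. Equating central moments up to order $L$, and using the algebraic independence of $m_2,\dots,m_L$ on $H$, shows that $\Phi$ is an $(s,L)$-match. ∎

**Steps 1–3 of Algorithm 1.** The map $\xi\mapsto y=\sqrt{p_\Psi(2)}\,YW\xi$ is an isometry onto $H$. Under it, $T(\xi,\xi,\xi)=\gamma m_3(y)$ with $\gamma=p_\Psi(3)p_\Psi(2)^{-3/2}$. In (9), set $z=y$, pair with $x$, and sum over $x$ and $y$ in an orthonormal basis. This gives the formula in Step 2.

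The cubic in Step 3 equals $\sum_i\alpha_i^{-1/2}\ell_i^3$, where the linear forms $\ell_i=\sqrt{\alpha_i}\,(\xi_0+\langle W^\top b_i,\xi\rangle)$ are orthonormal. Finally, $b_i=C_2W(W^\top b_i)$.

### Proof of Theorem 2

It suffices to show that the vectors $(p_\Phi(\lambda))_{\lambda\in\Lambda_L}$ fill a neighborhood of $(p_\Psi(\lambda))_{\lambda\in\Lambda_L}$. For $L>3$, let $\mathcal V$ be the span of the monomials indexed by $\Lambda_L$. For $L=3$, let $\mathcal V$ be the span of $t_1^2$ and $t_1^3$, which give equivalent coordinates by (3).

Let $f$ be bounded and measurable, with compact support in $(0,\infty)$. For small $f$, let $\Psi_f$ be the exponent with drift $\tau$ and Lévy measure $(1+f)\nu$. Then
$$|\Psi_f-\Psi|\le\|f\|_{L^1(\nu)},\qquad|K_n^{\Psi_f}-K_n|\le\|f\|_\infty K_n.$$
By dominated convergence, $M_{\Psi_f}(F)$ is smooth near $0$ on every finite dimensional space of such $f$. Its derivative at $0$ is $\int fg_F\,d\nu$, where
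$$g_F(x)=\int\Big[\sum_n(\partial_nF)(K)\,(ux)^ne^{-ux}-F(K)(1-e^{-ux})\Big]\mu_\Psi(du).$$
If the derivative maps onto the dual of $\mathcal V$, the inverse function theorem finishes the proof.

Otherwise, some nonzero $F\in\mathcal V$ has $g_F=0$ on the support of $\nu$. The function $g_F$ is analytic for $\operatorname{Re}x>0$, so Assumption 1 gives $g_F\equiv0$. Now $g_F$ is the Laplace transform of a tempered distribution supported on $[0,\infty)$, whose restriction to $(0,\infty)$ is
$$\sum_n\frac{d^n}{du^n}\Big[u^{n-1}(\partial_nF)(K)e^{-\Psi}\Big]+u^{-1}F(K)e^{-\Psi}.$$
This function must vanish. Multiply it by $ue^\Psi$, and use the operator identities
$$u\frac{d^n}{du^n}u^{n-1}=\vartheta(\vartheta+1)\cdots(\vartheta+n-1),\qquad e^\Psi\vartheta e^{-\Psi}=\vartheta-K_1.$$
We find that
$$\mathcal EF:=F+\sum_n\Big[\prod_{j=0}^{n-1}(D-t_1+j)\Big]\partial_nF$$
is a relation of weight at most $L$.

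Suppose $L>3$. Then $F$ does not involve $t_1$. Let $t_m$ be the variable of highest index in $F$. Since $D$ does not raise the degree in $t_1$, the coefficient of $t_1^m$ in $\mathcal EF$ is $(-1)^m\partial_mF\ne0$. This contradicts the hypothesis.

Suppose $L=3$, and write $F=at_1^2+bt_1^3$. Then
$$\vartheta\big[e^{-\Psi}(aK_1^2+2bK_1^3)\big]=K_1e^{-\Psi}(\mathcal EF)(K)=0.$$
The bracket tends to $0$ as $u\to0$, so $a+2bK_1\equiv0$. Since $K_1>0$ and $K_1(0+)=0$, we get $a=b=0$, again a contradiction. ∎

### Proof of Theorem 3

The lower bounds follow from Theorem 2.

**(a)** Here $p_\Psi(\lambda)=\theta^{\ell}\prod_i(\lambda_i-1)!/(\theta)_{|\lambda|}$, where $\ell$ is the number of parts and $(\theta)_n$ is the rising factorial. Let $\Phi$ be an $(s,4)$-match with $s\ne1$. Put $a=\theta+3$ and $b=\theta+2$. By (4), the numbers $p_\Phi(2,2)$, $p_\Phi(2,1,1)$ and $p_\Phi(1^4)$ equal $s^4/(\theta)_4$ times $\theta^2$, $\theta x$ and $y$ respectively, where
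$$x=\theta^2+2\epsilon\theta a+\epsilon^2ab,$$
$$y=\theta^4+4\epsilon\theta^3a+6\epsilon^2\theta^2ab+(4\epsilon^3+\epsilon^4)\,\theta(\theta+1)ab.$$
Cauchy–Schwarz in $L^2(\mu_\Phi)$ gives $p_\Phi(2,1,1)^2\le p_\Phi(2,2)\,p_\Phi(1^4)$. Therefore
$$0\le y-x^2=-2a\epsilon^2\big[2(\theta+\epsilon b)^2-\epsilon^2b\big].$$
Write $b=2r^2$ with $r>1$. The inequality becomes $2|r^2-s|\le r|1-s|$.

For $0<s\le r$ we have $r^2-s\ge r|1-s|$ and $r^2-s>0$, so the inequality forces $s>r$. Also $p_\Phi(2)=s^2/(2r^2-1)\le1$, which forces $s<r^2$. By (3),
$$(\theta+1)\,p_\Phi(1,1,1)=2r^2-1-3s^2+2s^3/r^2.$$
The right side decreases on $(0,r^2)$ and equals $-(r-1)^2$ at $s=r$. So $p_\Phi(1,1,1)<0$, which is impossible.

Thus $s=1$. Then $M_\Phi((\theta t_2-t_1^2)^2)=M_\Psi((\theta t_2-t_1^2)^2)=0$. This says that $(1/\Phi')'=1/\theta$, so $\Phi$ is a rescaling of $\Psi$.

**(b)** Here $K_1K_3=\beta K_2^2$ with $\beta=(2-\sigma)/(1-\sigma)$. Let $\Phi$ be an $(s,8)$-match, and set
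$$P=t_1t_3-(1+\epsilon)\beta t_2^2-2\epsilon t_4,\qquad f=\kappa_3e^{-\Psi/2}.$$
Then $P(K)e^{-\Psi/2}=2\epsilon u^4f'$. By (6) and integration by parts,
$$\begin{aligned}\int P(X)^2d\mu_\Phi&=M_\Psi(P^2)+14\epsilon M_\Psi(Pt_3)+42\epsilon^2M_\Psi(t_3^2)\\&=\epsilon^2\int_0^\infty\big(4u^7f'^2+28u^6ff'+42u^5f^2\big)\,du\\&=-2\epsilon^2\int_0^\infty u^7f^2(\log f)''\,du.\end{aligned}$$
The boundary terms vanish by (1). Since $(\log f)''=(3-\sigma)(u+b)^{-2}+\kappa_2/2>0$, we must have $\epsilon=0$.

Now $P(X)\equiv0$, which says that $(\Phi')^{-1/(1-\sigma)}$ is affine. So $\Phi$ lies in the same family, with the same $\sigma$. Up to rescaling, a member of this family is determined by $\omega=cb^\sigma$. For a standard exponential $V$,
$$p(1,1)=\sigma\,\mathbb E\Big[V\,\frac{1-q^{1/\sigma}}{1-q}\Big],\qquad q=\frac{\omega}{V+\omega}.$$
This is strictly increasing in $\omega$, so the match determines $\omega$. ∎

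### Proof of Theorem 4

Let $\Phi_L$ be an $(s_L,L)$-match for each $L$. We pass to subsequences without changing notation.

**(a)** Let $w=(z_1-z_2)/(z_1+z_2)$, where $z_1,z_2$ are independent with exponent $\Psi/2$. Define $w_L$ in the same way from $\Phi_L$. By (5), $\mathbb Ew_L^n=s_L^n\,\mathbb Ew^n$ for $n\le L$, so $w_L/s_L\to w$ in law. Since $z_1$ is unbounded, $\|w\|_\infty=1$. Together with $|w_L|\le1$, this gives $\limsup s_L\le1$.

Suppose $s_L\le1-\eta$ along a subsequence, with $\eta>0$. With probability tending to one, $|w_L|\le(1+\eta)s_L\le1-\eta^2$. On this event $|\log(z_1^L/z_2^L)|\le Cs_L$, for a constant $C$. Rescale so that 1 is a median of $z_1^L$. By independence,
$$\mathbb P\big(|\log z_1^L|>Cs_L\big)\le2\,\mathbb P\big(|\log(z_1^L/z_2^L)|>Cs_L\big)\to0.$$
So a subsequence of $(z_1^L-1)/s_L$ converges to a law with bounded support.

Weak limits of infinitely divisible laws are infinitely divisible, and such a law with bounded support is a point mass [17]. Hence $(z_1^L-z_2^L)/s_L\to0$ in probability. Also $z_1^L+z_2^L\ge2e^{-C}$ with probability tending to one. This gives $w=0$, a contradiction. Thus $s_L\to1$.

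**(b)** Suppose that $s_L\ne1$ for all $L$. Write $\epsilon_L$, $K^L$, $X^L$ and $\mu_L$ for the objects attached to $\Phi_L$, and let $\mu=\mu_\Psi$. By (a), $\epsilon_L\to0$.

*Step 1: after rescaling, $\Phi_L\to\Psi$ locally uniformly on $(0,\infty)$, with all derivatives.*

Let $V$ be standard exponential. By (4), the joint moments of $K^L(\Phi_L^{-1}(V))$ converge to those of $K(\Psi^{-1}(V))$. The latter has exponential moments by (1), so there is convergence in law on $\mathbb R^{\mathbb N}$. Pass to a subsequence along which the joint law with $V$ also converges.

For any $\eta>0$, the support of the limit contains a point $(v,K(u_0))$ with $v<\eta$. So there are $u_L$ with $\Phi_L(u_L)\to v$ and $K^L(u_L)\to K(u_0)$. Rescale so that $u_L=u_0$.

Concavity bounds $\Phi_L$ on compact sets. By (1), the sequence is then precompact in $C^\infty(0,\infty)$, and its limits are analytic. Every limit has the same derivatives of positive order as $\Psi$ at $u_0$. It therefore equals $\Psi+c$, with $c=v-\Psi(u_0)<\eta$. Nonnegativity of the limit gives $c\ge0$. A diagonal argument with $\eta\to0$ proves the claim.

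*Step 2: linearizing a relation.*

Suppose that nonzero numbers $\zeta_L$ satisfy $\epsilon_L=O(\zeta_L)$ and
$$\int P(X^L)^{2j}d\mu_L=O(\zeta_L^{2j})\quad\text{for every }P\in I\cap\mathfrak n\text{ and }j=1,2.\tag{10}$$
Fix $Q\in I\cap\mathfrak n$, and put $\delta_L=Q(X^L)/\zeta_L$. We claim that a subsequence converges locally uniformly to some $\delta\in L^2(\mu)\cap L^4(\mu)$, and that
$$\int\delta_L^jR(X^L)\,d\mu_L\to\int\delta^jR(K)\,d\mu\quad\text{for }R\in\mathfrak n\text{ and }j=1,2.\tag{11}$$

By (7), Step 1, and (10) applied to $Q$ and $DQ$, both $\delta_L$ and $\delta_L'$ are bounded in $L^2$ on compact intervals. The Arzelà–Ascoli theorem gives the limit $\delta$, and Fatou's lemma gives its integrability.

By (6), $\int R(X^L)^2d\mu_L\to\int R(K)^2d\mu$, and the integrands converge locally uniformly. So the contribution from outside a large compact interval is uniformly small for large $L$. Cauchy–Schwarz and (10) control the tails in (11), which proves the claim.

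*Step 3: polynomials suffice as test functions.*

Call a signed measure $\rho$ on $(0,\infty)$ *light* if $\int e^{\eta\Psi}d|\rho|<\infty$ for some $\eta>0$. By (1) and Cauchy–Schwarz, $K_1B(K)\mu$ and $\delta K_1B(K)\mu$ are light for every $B\in\mathcal R$.

For a light $\rho$ and a finitely supported $y$, the function $z\mapsto\int e^{iz\langle y,K\rangle}d\rho$ is analytic in a strip about the real axis. So the identities for polynomials obtained below extend to trigonometric polynomials, by comparison of Taylor series.

The continuous map $u\mapsto K(u)$ is injective. Indeed, $K(u)=K(v)$ gives $\Psi(ux)=\Psi(vx)$ for all $x>0$, by analyticity and $\Psi(0)=0$. Trigonometric polynomials bounded by 1 compute the total variation of a finite measure on $\mathbb R^{\mathbb N}$. Therefore
$$\|\rho\|=\sup\Big\{\Big|\int R(K)\,d\rho\Big|:\ R\text{ a trigonometric polynomial},\ \|R\|_\infty\le1\Big\}.\tag{12}$$

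By (8), one of the following three cases holds.

*Case 1: $I$ is stable under $\partial$ but not under $N$.*

Expand an element of $I$ in powers of $t_1$. Stability under $\partial$ puts every coefficient in $I$. So some $Q\in I$ not involving $t_1$ has $NQ\notin I$.

The operator $G$ kills polynomials that do not involve $t_1$. For large $L$, applying (6) to $Q^2$ and $(DQ)^2$ therefore gives $Q(X^L)\equiv(DQ)(X^L)\equiv0$. Since $s_L\neq1$, (7) gives $(NQ)(X^L)\equiv0$. Then (6) gives $M_\Psi((NQ)^2)=0$, a contradiction.

*Case 2: $I$ is stable under neither.*

A vector space is not the union of two proper subspaces. So some $Q\in I$ has $NQ\notin I$ and $\partial Q\notin I$. Multiplying by $t_2$, we may assume that $Q\in\mathfrak n$.

Since $G$ has order two, $G^l(P^{2j})\in I$ for $P\in I$ and $l<j$. So (6) gives (10) with $\zeta_L=|\epsilon_L|^{1/2}$.

For $R\in\mathfrak n$, (6) also gives $\int(QR)(X^L)\,d\mu_L=O(\epsilon_L)$. Hence $\int\delta R(K)\,d\mu=0$. Step 3, applied to $\delta K_1K_2\mu$, shows that $\delta=0$.

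Now take $R=(NQ)(\partial Q)$. It lies in $\mathfrak n$, and it lies outside $I$ because $I$ is prime. Modulo $I$ we have $G(Q^2R)\equiv2R^2$. By (6),
$$\Big|\int\delta_L^2R(X^L)\,d\mu_L\Big|\to2M_\Psi(R^2)>0.$$
This contradicts (11) with $\delta=0$.

*Case 3: $I$ is stable under $N$ but not under $\partial$.*

Now $I$ is spanned by elements that are homogeneous in weight. Choose such a $Q\in I\cap\mathfrak n$ with $B=\partial Q\notin I$. The formula for $G^l$ shows that $G^l(P^{2j})\in I$ for $P\in I$ and $l<2j$. So (10) holds with $\zeta_L=\epsilon_L$. By (6) and (11),
$$\int\delta R(K)\,d\mu=M_\Psi(G(QR))=M_\Psi(N(BR))\quad\text{for }R\in\mathfrak n.$$

Let $n_0$ be the weight of $t_1B^2$, and define the light measures
$$\rho=K_1B(K)^2\mu,\qquad\rho'=\delta K_1B(K)\mu-n_0\rho.$$
The measure $\rho$ is positive, nonzero and atomless. Replacing $R$ by $t_1BR$ above gives
$$\int(NR)(K)\,d\rho=\int R(K)\,d\rho'$$
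for all $R\in\mathcal R$. By Step 3, this also holds for trigonometric polynomials.

Let $\Delta_r(t)=(r^nt_n)_n$. Then $r\frac d{dr}(R\circ\Delta_r)=N(R\circ\Delta_r)$. Regard $\rho$ as a measure on $\mathbb R^{\mathbb N}$ through $K$. Integrating in $r$ and taking the supremum as in (12) gives
$$\|(\Delta_r)_*\rho-\rho\|\le|\log r|\,\|\rho'\|.$$

Fix $r\neq1$ so close to 1 that the right side is less than $\|\rho\|$. Then $\rho$ gives positive mass to the image of the curve $K$ under $\Delta_r$. So uncountably many pairs $(u,v)$ satisfy $K(v)=\Delta_rK(u)$, and one of these pairs is a limit of others. Take difference quotients in $(\log u,\log v)$ at that pair. We obtain $(a,b)\ne(0,0)$ such that, for all $n\ge1$,
$$b\big(nK_n(v)-K_{n+1}(v)\big)=a\big(nK_n(v)-r^{-1}K_{n+1}(v)\big).$$

Equivalently, $(b-a)\,nK_n(v)=(b-a/r)\,K_{n+1}(v)$. Both coefficients are nonzero, because $K_n>0$ and $r\ne1$. Hence $K_{n+1}(v)=n!\,\beta^nK_1(v)$ for some $\beta>0$. Summing the Taylor series gives
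$$v\,\Psi'(v(1+x))=\frac{K_1(v)}{1+\beta x}.$$
So $\Psi$ is a Gamma exponent. Theorem 3(a) then gives $s_L=1$ for $L\ge4$, a contradiction. ∎

### Proof of Corollary 1

Suppose that $\Psi$ is not pinned. By (8), the operators $N$, $\partial$ and $D$ act as derivations of the field $\mathbb F=\mathbb R(K_1,K_2,\dots)$, with $D=\vartheta$. They satisfy
$$[\partial,D]=\partial,\qquad[N,D]=D-N,\qquad[\partial,N]=\partial.$$

**(i)** We first extend $N$ and $\partial$ to $\mathbb F(u)$ so that, for some real constants,
$$\partial u=c_1,\qquad Nu=u+c_2u^2,\qquad c_1c_2=0.$$
If $u$ is transcendental over $\mathbb F$, choose $c_1=c_2=0$. If it is algebraic, the extensions are unique and the commutation rules persist. Applied to $u$, the three rules give in turn $D(\partial u)=0$, $D(Nu)=2Nu-u$ and $c_1c_2=0$. This is the stated form.

Put $K_0=1$. By hypothesis there is an identity
$$\sum_{j=0}^mr_j(u)K_j=0,\qquad r_j\in\mathbb R(u),\quad r_m=1.\tag{13}$$
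Take $m\ge1$ minimal, so that $K_0,\dots,K_{m-1}$ are linearly independent over $\mathbb R(u)$. Applying $N-m$ gives $Nr_j=(m-j)r_j$. With $v=1+c_2u$, this means that $r_j=\gamma_j(u/v)^{m-j}$ for constants $\gamma_j$. So (13) reads
$$\gamma_0+\sum_{j=1}^m\gamma_jv^j\kappa_j=0,\qquad\gamma_m=1.\tag{14}$$
Applying $\partial$ to (13) gives $r_1+c_1\sum_{j<m}r_j'K_j=0$.

If $c_1\ne0$, then $v=1$, and linear independence gives $\gamma_j=0$ for $1\le j<m$. So $\kappa_m$ is constant, contrary to $\kappa_{m+1}>0$.

If $c_1=0$, then $\gamma_1=0$ and $m\ge2$. Divide (14) by $v^2$ and integrate. The function $v^{-2}$ has a rational primitive. For $j\ge2$, repeated integration by parts gives a primitive of $v^{j-2}\kappa_j$ that is a combination of $\kappa_1,\dots,\kappa_{j-1}$ with polynomial coefficients. Its top term is $-v^{j-2}\kappa_{j-1}$. We obtain an identity of the form (13) of order $m-1$, contrary to minimality.

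**(ii)** Here $\mathbb F$ has transcendence degree at most two over $\mathbb R$. So $N$, $D$ and $\partial$ are linearly dependent over $\mathbb F$. The dependence involves $N$ or $D$, because $\partial K_1=1$. Evaluating it at $K_2$ and $K_3$ gives $2K_2K_4=3K_3^2$, that is, $(\kappa_2^{-1/2})''=0$. Thus $\Psi''$ is rational, and case (i) gives a contradiction. ∎
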